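# Scheduling on Complements of Chordal Bipartite Orders: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolliopoulos and Steiner gave an FPTAS for partially-ordered knapsack on bipartite orders whose bipartite complement is chordal bipartite. For minimizing total weighted completion time on one machine under the same orders, they obtained an approximation ratio of about 1.618. We determine how far this scheduling result can be improved. The problem is NP-hard, and it has no FPTAS unless FPT = W[1]. Under the Exponential Time Hypothesis, no $(1+\varepsilon)$-approximation runs in time $2^{o(\log^2(1/\varepsilon))}$ times a polynomial in the input length. We match this bound with a scheme whose running time is $2^{O(\log^2(1/\varepsilon))}$ times a polynomial. The lower bounds also hold for convex bipartite orders. The scheme works for all bipartite orders whose induced matchings have bounded size.

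## 1 Introduction

An instance of $1|prec|\sum w_jC_j$ is a poset $(N,\prec)$ of $n$ jobs with nonnegative integer processing times $p_j$ and weights $w_j$. We seek a linear extension that minimizes $\sum w_jC_j$, where $C_j$ is the completion time of job $j$. Write $p(S)$ and $w(S)$ for sums over a set $S$, let $U=\max\{2,n,p(N),w(N)\}$, and let $\langle N\rangle$ be the length of the input. An *ideal* is a set containing all predecessors of its members. *Partially-ordered knapsack* (POK) asks for an ideal of maximum weight subject to a bound on its processing time.

An order $(X,Y;\prec)$ is *bipartite* if all its relations go from $X$ to $Y$. Let $G$ be its comparability graph, and let $\overline G$ be the graph of incomparable pairs in $X\times Y$. We call the order *co-chordal* if $\overline G$ is chordal bipartite, that is, has no induced cycle of length six or more.

Woeginger [17] showed how pseudopolynomial algorithms for POK lead to scheduling algorithms with ratio arbitrarily close to $(1+\sqrt5)/2$. He applied this to interval orders and convex bipartite orders. Kolliopoulos and Steiner [12] applied it to 2-dimensional and co-chordal orders, and gave an FPTAS for POK on both classes.

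Three of these four scheduling results have since been improved. The 2-dimensional case is polynomial, by work of Correa and Schulz [6] and Ambühl and Mastrolilli [1]. Interval orders are NP-hard [2] and admit a PTAS [16]. Convex bipartite orders admit ratio $4/3$ through the fractional dimension method of [2]. See [14] for a survey of the complexity results. Co-chordal orders include the standard examples, so their fractional dimension is unbounded. We know of no published improvement on [12, Corollary 4.2] for them, and of no published hardness result.

Since POK has an FPTAS on co-chordal orders, one might hope for the same in scheduling. We show that, under standard assumptions, the best dependence on $1/\varepsilon$ is quasi-polynomial instead.

**Lower bounds.** A bipartite order is a *two-list order* if $X$ can be arranged in two lists so that the predecessors of each $y\in Y$ consist of an initial segment of each list. The lists impose no constraints within $X$. Writing the first list backwards and then the second forwards makes every predecessor set an interval, so the order is convex bipartite. Writing the first forwards and then the second backwards shows that $\overline G$ is convex as well. Convex graphs are chordal bipartite [4], so two-list orders are co-chordal.

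With one list the order is 2-dimensional and scheduling is polynomial. With two lists we prove that it is NP-hard, and that it has neither an FPTAS nor a pseudopolynomial algorithm unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), we exclude approximation schemes with running time $2^{o(\log^2(1/\varepsilon))}\langle N\rangle^{O(1)}$ and exact algorithms with running time $U^{o(\log U)}$ (Theorem 4.1).

**Matching algorithms.** Let $\mathcal B_\nu$ be the class of bipartite orders for which $G$ has no induced matching with $\nu+1$ edges. An induced matching with three edges in $G$ gives an induced 6-cycle in $\overline G$. Hence

$$\text{two-list orders}\ \subseteq\ \text{co-chordal orders}\ \subseteq\ \mathcal B_2 .$$

For each fixed $\nu$, we solve the problem on $\mathcal B_\nu$ exactly in time $U^{O(\log U)}$ and within a factor $1+\varepsilon$ in time $2^{O(\log^2(1/\varepsilon))}\langle N\rangle^{O(1)}$ (Theorems 2.1 and 2.2).

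Both bounds come from one geometric fact. Plot completed weight against time, as in a two-dimensional Gantt chart [8]. Start at a point of this curve and follow tangents alternately to the left and to the right. Such a zigzag reaches the upper convex hull in $O(\log U)$ steps, which limits what a dynamic program must remember. Conversely, a curve can have zigzags with $\Omega(\log U)$ steps, and every three steps can check a linear equation with $\Omega(\log U)$ bits.

Besides Gantt charts, the algorithms use Sidney's decomposition [15], Graham's scan [9], fundamental cycles of shallow planar spanning trees [13], and $\varepsilon$-nets [10]. The reduction uses the familiar devices of separating magnitudes and packing equations into digits.

Section 2 presents the algorithms. Section 3 expresses a quadratic minimization problem on chord diagrams as a scheduling problem on two-list orders. Section 4 constructs hard diagrams and derives the lower bounds.

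## 2 Scheduling on bipartite orders with bounded induced matchings

Throughout this section $\nu$ is fixed, and hidden constants may depend on it. Let $\mathrm{Pred}(Y')$ be the set of jobs that precede some member of $Y'\subseteq Y$, and define $\mathrm{Succ}(X')$ similarly. Put $\mathcal D=\{\mathrm{Pred}(Y'):Y'\subseteq Y\}$. The following facts are standard; compare [3].

**Lemma 2.1** *For an order in $\mathcal B_\nu$, every $Y'\subseteq Y$ has a subset $Y''$ of size at most $\nu$ with $\mathrm{Pred}(Y'')=\mathrm{Pred}(Y')$. For every $S\subseteq X$ there are at most $(|S|+1)^\nu$ distinct sets $\mathrm{Pred}(y)\cap S$. The symmetric statements hold for successors.*

*Proof.* If $Y''$ is minimal, each of its members has a predecessor shared with no other member. These pairs form an induced matching, so $|Y''|\le\nu$.

For the second claim, let $S'=S\setminus\mathrm{Pred}(y)$. Then $S'=\{x\in S:\mathrm{Succ}(x)\subseteq\mathrm{Succ}(S')\}$. Thus $S'$ is determined by $\mathrm{Succ}(S')$, which is generated by at most $\nu$ elements of $S$. ∎

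### 2.1 An exact algorithm

We may assume that $n\ge2$, that all $p_j$ are positive, and that the ratios $\rho_j=w_j/p_j$ are distinct. Indeed, first replace $p_j$ by $(U^2+1)p_j+1$. Then, with $U$ updated and the jobs numbered $1,\dots,n$, replace $w_j$ by $(U^3+1)w_j+jp_j$. These changes only break ties between schedules, and they increase $U$ polynomially.

A set of jobs is *basic* if it is obtained from $X$, $Y$, some $\mathrm{Pred}(Y')$ or some $\mathrm{Succ}(X')$ by keeping the jobs whose ratios lie in a given interval. There are $n^{O(1)}$ basic sets, and they include all singletons. The *complexity* of a set is the least number of basic sets whose symmetric difference it is.

Fix an optimal schedule. Let $J(u,v]$ be the set of jobs in positions $u+1,\dots,v$, and put

$$P_i=(t_i,h_i)=\bigl(p(J(0,i]),\,w(J(0,i])\bigr),\qquad 0\le i\le n.$$

For $x\in X$, let $\gamma(x)$ be the position just before its first successor, or $n$ if it has none. For $y\in Y$, let $\gamma(y)$ be the position of its last predecessor, or $0$ if it has none. A nonvertical line *covers* the points on or below it.

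**Lemma 2.2** *Let $j$ be the job in position $i$. The line $P_{i-1}P_i$ covers $P_0,\dots,P_{\gamma(j)}$ if $j\in X$, and it covers $P_{\gamma(j)},\dots,P_n$ if $j\in Y$.*

*Proof.* For $u$ in the stated range, it is feasible to move $j$ to just after position $u$. The cost changes by $p_j(h_{i-1}-h_u)-w_j(t_{i-1}-t_u)$ if $u<i-1$, and by $w_j(t_u-t_i)-p_j(h_u-h_i)$ if $u>i$. By optimality the change is nonnegative. ∎

This is the only use of optimality in the structural lemmas. Each statement about $X$ therefore has a mirror image about $Y$, with left and right exchanged.

Let $H_v$ be the set of indices $u\le v$ such that some line through $P_u$ covers $P_0,\dots,P_v$. The members of $H_n$ are *peaks*, and they include $0$ and $n$. For $u<v$, call $(u,v)$ a *left pair* if one of the following holds:

1. both $u$ and $v$ are peaks;
2. $u\in H_{v-1}$, and every $P_i$ with $u<i<v$ lies strictly below the line $P_uP_v$.

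*Right pairs* are defined by reflection. The pairs $(i-1,i)$ and $(0,n)$ are both left and right pairs.

**Lemma 2.3** *For a left pair $(u,v)$, the set $X\cap J(u,v]$ has complexity at most 4. For a right pair, the same holds for $Y\cap J(u,v]$.*

*Proof.* Put $D_\tau=\{x:\gamma(x)\le\tau\}$. This is $\mathrm{Pred}(Y\cap J(0,\tau+1])$ if $\tau<n$, and it is $X$ if $\tau=n$. For $u\in H_\tau$, let $T(u,\tau)$ consist of the jobs of $D_\tau$ in positions greater than $u$. It is a subset of $D_\tau\setminus D_u$.

Take a line through $P_u$ that covers $P_0,\dots,P_\tau$, and let $\lambda$ be its slope. For $x\in D_\tau\setminus D_u$, this line covers the segment of $x$, while the line of $x$ covers $P_u$. Hence $\rho_x\le\lambda$ if the position of $x$ exceeds $u$, and $\rho_x\ge\lambda$ otherwise. At most one job has ratio $\lambda$. So $T(u,\tau)$ is cut out of $D_\tau\setminus D_u$ by an interval of ratios, and it has complexity at most 2.

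In case 1, $X\cap J(u,v]=T(u,n)\,\triangle\,T(v,n)$. In case 2 we may assume $v>u+1$. If some $x\in X\cap J(u,v]$ had $\gamma(x)\ge v$, its line would cover $P_u$ and $P_v$. This is impossible, because an endpoint of its segment lies between those points and strictly below the line joining them. Thus $X\cap J(u,v]=T(u,v-1)$. ∎

For $v>0$, let $L(v)$ be the largest $u<v$ that minimizes the slope of $P_uP_v$. For $v<n$, let $R(v)$ be the smallest $u>v$ that maximizes the slope of $P_vP_u$. The first line covers $P_0,\dots,P_v$, and the second covers $P_v,\dots,P_n$.

**Lemma 2.4** *From any index, $O(\log U)$ alternating applications of $L$ and $R$ lead to a peak.*

*Proof.* Let $u_1=L(u_0)$, $u_2=R(u_1)$, $u_3=L(u_2)$, and so on, stopping at the first peak. Let $\Lambda_i$ be the line through $P_{u_{i-1}}$ and $P_{u_i}$. Let $s_i$ be its slope, and put $d_i=|t_{u_i}-t_{u_{i-1}}|$.

Suppose that $i$ is odd and $u_i$ is not a peak. The definition of $R$ gives $s_{i+1}\ge s_i$. Equality would make $\Lambda_i=\Lambda_{i+1}$ cover every point, so $s_{i+1}>s_i$. Then $P_{u_{i+1}}$ is strictly above $\Lambda_i$, which forces $u_{i+1}>u_{i-1}$. For even $i$, both inequalities are reversed. In either case $g_i=|s_{i+1}-s_i|$ is positive.

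Now suppose that $i$ is odd and neither $u_i$ nor $u_{i+1}$ is a peak. Then $u_{i+2}<u_i<u_{i+1}$. Since $\Lambda_i$ covers $P_{u_{i+2}}$, the slope from that point to $P_{u_i}$ is at least $s_i$. With $\theta=d_{i+1}/d_{i+2}$ we get $s_{i+2}\ge(1-\theta)s_i+\theta s_{i+1}$. Hence $g_{i+1}\le(1-\theta)g_i$, and

$$\frac{g_{i+1}}{d_{i+2}}\le\theta(1-\theta)\frac{g_i}{d_{i+1}}\le\frac14\cdot\frac{g_i}{d_{i+1}}.$$

The even case is symmetric. All slopes lie in $[0,U]$ and have denominators at most $U$. So $U^{-3}\le g_i/d_{i+1}\le U$, and the lemma follows. ∎

**Lemma 2.5** *The abstract polygon with vertices $0,1,\dots,n$ has a triangulation by left pairs that contains every pair $(L(v),v)$ and joins $0$ to every other peak. It also has a triangulation by right pairs that contains every pair $(v,R(v))$.*

*Proof.* We follow Graham's scan. For $v=1,\dots,n$, join $v$ to each $u\in H_{v-1}$ with $u\ge L(v)$. We have $H_v=(H_{v-1}\cap[0,L(v)])\cup\{v\}$. By induction, after step $v$ the polygons between consecutive members of $H_v$ are triangulated. Joining $0$ to the remaining peaks completes the triangulation.

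The pair $(L(v),v)$ is a left pair by the choice of $L(v)$. For $u\in H_{v-1}$ with $L(v)<u<i<v$, we have

$$\mathrm{slope}(P_uP_i)\le\mathrm{slope}(P_{L(v)}P_u)<\mathrm{slope}(P_uP_v).$$

So $(u,v)$ is also a left pair. The second claim follows by reflection. ∎

**Lemma 2.6** *The positions $1,\dots,n$ can be split recursively in two, down to singletons, so that every set that occurs is a union of $O(\log U)$ intervals and holds a job set of complexity $O(\log U)$.*

*Proof.* Draw the left triangulation inside the polygon and the right triangulation outside it. This gives a plane multigraph with triangular faces. By Lemmas 2.4 and 2.5, a breadth-first spanning tree rooted at $0$ has depth $O(\log U)$. The edges outside this tree correspond to a spanning tree of the dual graph, of maximum degree at most 3.

Root the dual tree at the inner face on the side $(0,n)$. Assign position $i$ to the inner face on the side $(i-1,i)$. For a face $f$, let $S_f$ be the set of positions assigned to $f$ or its descendants. At the root this is the set of all positions.

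For any other face $f$, the edge leading to its parent closes a fundamental cycle $C$ of length $O(\log U)$. The set $S_f$ consists of the positions whose faces $C$ separates from the root. The path of inner faces from the root to the face of position $i$ crosses exactly those inner diagonals $(u,v)$ with $u<i\le v$. Therefore $S_f$ is the symmetric difference of the intervals $(u,v]$ over the inner diagonals of $C$. In particular it is a union of $O(\log U)$ intervals. These diagonals are left pairs, so by Lemma 2.3 its $X$-jobs form a set of complexity $O(\log U)$.

Since $C$ is a cycle, the symmetric difference of the intervals of all its edges is empty. So $S_f$ is also the symmetric difference of the intervals of the remaining edges of $C$. These are right pairs, which gives the same bound for the $Y$-jobs.

Finally, each $S_f$ is a disjoint union of at most three sets belonging to its children and at most three singletons. Combine these two at a time. ∎

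**Theorem 2.1** *For each fixed $\nu$, the problem $1|prec|\sum w_jC_j$ on $\mathcal B_\nu$ can be solved exactly in time $U^{O(\log U)}$.*

*Proof.* We certify feasibility by giving each job a label in $\mathcal D$. The label of $x\in X$ must omit $x$, and the label of $y\in Y$ must contain $\mathrm{Pred}(y)$. A sequence whose labels are nondecreasing under inclusion is feasible: if $y$ ran before a predecessor $x$, the label of $x$ would contain $x$. Conversely, a feasible schedule has such labels, namely $\mathrm{Pred}(Y\cap J(0,i])$ in position $i$.

For a sufficiently large constant $c$, a *state* consists of:

- a job set of complexity at most $c\log U$;
- at most $c\log U$ disjoint time intervals with integer ends in $[0,p(N)]$;
- a first and a last label for each interval.

There are $U^{O(\log U)}$ states, and they can be enumerated within that time. A *realization* of a state fills its intervals exactly with its jobs. The jobs must carry valid labels that are nondecreasing in each interval and begin and end as specified. The cost of a realization is $\sum w_jC_j$ over its jobs.

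Start with all realizations that have one job. Proceed by increasing number of jobs, keeping the cheapest realization found for each state. Two realizations may be combined if their job sets are disjoint, their intervals have disjoint interiors, and the labels are nondecreasing wherever two intervals touch. Merge the touching intervals, and keep the result if it realizes a state. These conditions depend only on the two states, and the costs add.

Every realization with job set $N$ and interval $[0,p(N)]$ is a feasible schedule. Each set in Lemma 2.6 determines a state. By induction, the stored cost of that state is at most the cost of the corresponding part of the optimal schedule. So an optimal schedule is found. ∎

In particular, the problem is not strongly NP-hard on $\mathcal B_\nu$ unless all of NP has quasi-polynomial algorithms.

### 2.2 Obtaining an approximation scheme

Let $0<\varepsilon\le1/2$. We shrink the instance until $U=(\varepsilon^{-1}\log n)^{O(1)}$ and then apply Theorem 2.1.

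First make all processing times positive by replacing $p_j$ with $\lceil2U^2/\varepsilon\rceil p_j+1$. Costs are integers, so a $(1+\varepsilon)$-approximation for the new instance is a $(1+2\varepsilon)$-approximation for the old one.

Next we use Sidney's decomposition in the following form [15, 5]. In polynomial time, $N$ can be partitioned into an ordered sequence of sets $N_i$ with two properties. Concatenating feasible schedules of the $N_i$ gives a feasible schedule, which is optimal if the parts are optimal. Moreover, every feasible schedule of $N_i$ alone costs at least $p(N_i)w(N_i)/2$.

The class $\mathcal B_\nu$ is hereditary, and parts of weight zero are trivial. After rescaling one part, we may thus assume that $p(N)=w(N)=1$ and $\mathrm{OPT}\ge1/2$. An additive error of $O(\varepsilon)$ now suffices.

**Few predecessor sets.** Choose $S\subseteq X$ that meets every set $D'\setminus D$ with $D,D'\in\mathcal D$ and $p(D'\setminus D)>\varepsilon$. By averaging, some job meets at least an $\varepsilon$-fraction of any collection of such sets. The greedy algorithm therefore gives $|S|=O(\varepsilon^{-1}\log n)$. Define a stronger order $\prec^*$ by

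$$\mathrm{Pred}^*(y)=\bigcup\{\mathrm{Pred}(y'):\ \mathrm{Pred}(y')\cap S\subseteq\mathrm{Pred}(y)\cap S\}.$$

This order is in $\mathcal B_\nu$. Indeed, given an induced matching $(x_i,y_i)$ for $\prec^*$, choose $y_i'$ with $x_i\in\mathrm{Pred}(y_i')\subseteq\mathrm{Pred}^*(y_i)$. The pairs $(x_i,y_i')$ form an induced matching for $\prec$.

Call two jobs *twins* if they are on the same side and have the same neighbors under $\prec^*$. By Lemma 2.1, $Y$ has at most $(|S|+1)^\nu$ twin classes. Applying the lemma to representatives of these classes shows that $X$ has $(|S|+2)^{O(1)}$ twin classes.

For an ideal $I$ of $\prec$, the set $I^*=I\cup\mathrm{Pred}^*(I\cap Y)$ is an ideal of $\prec^*$. The sets $\mathrm{Pred}^*(I\cap Y)$ and $\mathrm{Pred}(I\cap Y)$ belong to $\mathcal D$ and agree on $S$. Hence $p(I^*)\le p(I)+\varepsilon$.

**Few jobs.** Put $\mu_j=p_j+w_j$. Split each twin class into *groups* according to $\lfloor p_j/(\varepsilon\mu_j)\rfloor$. Let $g$ be the number of groups, and put $\delta=\varepsilon/g$. A job is *small* if $\mu_j<\delta$.

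In each group, pack the small jobs into a sequence of bundles of $\mu$-size less than $2\delta$, all but one of which have size at least $\delta$. Every other job is a bundle by itself. Regarded as jobs, the bundles form an instance in $\mathcal B_\nu$ with

$$n'\le2/\delta+g=(\varepsilon^{-1}\log n)^{O(1)}$$

jobs. Any schedule of the bundles expands to a feasible original schedule of no greater cost.

Given $I$, define a set $\widehat I$ of bundles as follows. Include the jobs of $I^*$ that are not small. In each group, let $T$ be the set of small jobs in $I^*$, and include the longest initial run of small-job bundles whose union $T'$ satisfies $\mu(T')\le\mu(T)$.

If $I^*$ contains a whole twin class, so does $\widehat I$. If $I^*$ misses a class, so does $\widehat I$. Thus $\widehat I$ is an ideal, and it grows monotonically with $I$. Within a group we have $p(T')\le p(T)+\varepsilon\mu(T)$ and $\mu(T')\ge\mu(T)-2\delta$. Summing over the groups gives

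$$p(\widehat I)\le p(I)+3\varepsilon,\qquad w(\widehat I)\ge w(I)-4\varepsilon.$$

Apply this to all prefixes of an optimal schedule, and extend the resulting chain of ideals to a schedule of the bundles. The cost of a schedule is the integral over time of its unfinished weight. So this schedule costs at most $\mathrm{OPT}+7\varepsilon$.

**Small numbers.** Round the processing times and weights of the bundles up to multiples of $\varepsilon/n'$. The cost of any schedule rises by at most $(1+\varepsilon)^2-1\le3\varepsilon$. After scaling to integers we have $U\le2n'/\varepsilon$. Theorem 2.1 now gives a schedule of cost at most $\mathrm{OPT}+10\varepsilon$ in time

$$2^{O((\log\log n+\log(1/\varepsilon))^2)}\le n^{O(1)}\,2^{O(\log^2(1/\varepsilon))}.$$

Dividing $\varepsilon$ by a constant yields the following result.

**Theorem 2.2** *For each fixed $\nu$ and all $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximation for $1|prec|\sum w_jC_j$ on $\mathcal B_\nu$ can be computed in time $2^{O(\log^2(1/\varepsilon))}\langle N\rangle^{O(1)}$. In particular, this holds for co-chordal orders.*

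## 3 Chord diagrams and two-list orders

Our hard instances have heavy jobs that fix the shape of the schedule's curve, and light jobs that each choose between two places on it. We first describe these choices geometrically.

A *diagram* consists of integer points $Q_i=(t_i,h_i)$, with $t_0<\dots<t_m$, and a nonempty set of *chords*. A chord $e$ has ends $l_e<r_e$, a positive integer multiplier $\kappa_e$, and one of three types. The type determines its *window*:

| Type | Window |
|---|---|
| left-open | $[0,r_e]$ |
| right-open | $[l_e,m]$ |
| closed | $[l_e,r_e]$ |

We require three conditions.

- **(D1)** For each index $i\ne l_e,r_e$ in the window of $e$, the point $Q_i$ lies strictly below the line $Q_{l_e}Q_{r_e}$.
- **(D2)** If two chords share an end, both are closed, one ends where the other begins, and the one on the right has greater slope. Each chord has a *private* end, shared with no other chord.
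- **(D3)** The open intervals $(l_e,r_e)$ of the closed chords are pairwise disjoint.

Two chords *cross* if they can be named $e,f$ so that $l_e<l_f\le r_e<r_f$. In that case $f$ has the greater slope, by (D1) if $l_f<r_e$ and by (D2) otherwise.

Put $\Delta_e=Q_{r_e}-Q_{l_e}$. The *energy* of a choice of signs $\sigma_e\in\{-1,1\}$ is

$$E(\sigma)=\sum_{\{e,f\}\text{ crossing}}\kappa_e\kappa_f\,|\det(\Delta_e,\Delta_f)|\;\sigma_e\sigma_f .$$

**Lemma 3.1** *Let a diagram and an integer $\theta$ be given. Let $M\ge2$ bound $m$, the multipliers and the absolute values of the coordinates. In polynomial time one can construct a rational $\theta'$ and a scheduling instance on a two-list order, with $O(m)$ jobs and $U\le M^{O(1)}$, such that $\mathrm{OPT}\le\theta'$ if and only if $\min_\sigma E(\sigma)\le\theta$.*

*Proof.* Replace $h_i$ by $h_i+(2M+1)t_i$. This preserves the three conditions and the energy, and it makes the $h_i$ strictly increasing.

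*The jobs.* Put $F=9\sum_e\kappa_e(t_{r_e}-t_{l_e})$ and $(p_e,w_e)=F\kappa_e\Delta_e$. We specify each job by its pair of processing time and weight. The *light* jobs are:

- a job $x_e=(p_e,w_e)$ in $X$ for each left-open chord;
- a job $y_e=(p_e,w_e)$ in $Y$ for each right-open chord;
- two jobs $x_e=(p_e,0)$ in $X$ and $y_e=(0,w_e)$ in $Y$ for each closed chord.

For $1\le i\le m$ there are two *heavy* jobs,

$$a_i=\bigl(\Lambda(t_i-t_{i-1}),\,0\bigr)\in X,\qquad b_i=\bigl(0,\,\Lambda(h_i-h_{i-1})+\eta_i-\eta_{i-1}\bigr)\in Y.$$

The integers $\eta_i$ are chosen below. They do not depend on $\Lambda$, and $|\eta_i|\le M^{O(1)}$. We take $\Lambda$ to be a sufficiently large fixed power of $M$.

*The order.* Assign the numbers

$$\pi(a_i)=i-\tfrac23,\qquad\pi(b_i)=i-\tfrac13,\qquad\pi(x_e)=r_e,\qquad\pi(y_e)=l_e .$$

For $x\in X$ and $y\in Y$, let $x\prec y$ if $\pi(x)<\pi(y)$, or if they are the two jobs of one closed chord.

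To see that this is a two-list order, number the closed chords $e_1,e_2,\dots$ from left to right. Put $x_{e_j}$ in list $j\bmod2$. Put every $x\in X$ with $l_{e_j}\le\pi(x)<r_{e_j}$ in the other list. These rules are consistent by (D3). Place the remaining jobs of $X$ in either list, and sort both lists by $\pi$, which is injective on $X$ by (D2).

For each $y$, the jobs with $\pi(x)<\pi(y)$ form an initial segment of each list. If $y=y_{e_j}$, its one additional predecessor $x_{e_j}$ is the next job of its list. So the order has the required form.

The cost of a schedule is the sum of $p_jw_{j'}$ over all pairs with $j$ no later than $j'$. We examine the three kinds of pairs in order of magnitude.

*Two heavy jobs.* The job $a_i$ must precede $b_j$ whenever $i\le j$. In the order $a_1b_1a_2b_2\cdots a_mb_m$, these are the only heavy pairs that contribute. Any other feasible order has an additional pair, which costs at least $\Lambda^2/2$. All pairs involving a light job cost at most $\Lambda M^{O(1)}$ in total. So an optimal schedule runs the heavy jobs in the alternating order. Call the place after $b_i$ and before $a_{i+1}$ *corner $i$*, with corners $0$ and $m$ at the two ends.

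*One heavy and one light job.* For an open chord, let both $x_e$ and $y_e$ now denote its single job. For any chord $e$, let $i$ be the number of $b$-jobs before $x_e$, and let $i'$ be the number of $a$-jobs before $y_e$. Then $i\le i'$, and the precedence constraints force $[i,i']$ to meet the window of $e$. Up to a constant, the pairs formed by a heavy job and a job of $e$ cost

$$\Lambda(w_et_{i'}-p_eh_i)-p_e\eta_i .$$

For an index $j$ lying in both $[i,i']$ and the window, (D1) gives

$$w_et_{i'}-p_eh_i\ \ge\ w_et_j-p_eh_j\ \ge\ w_et_{l_e}-p_eh_{l_e}.$$

Equality holds throughout exactly when $i=i'\in\{l_e,r_e\}$. This means that all jobs of $e$ are at corner $l_e$, or all are at corner $r_e$. Write $\sigma_e=-1$ and $\sigma_e=1$ for these two cases.

Every sign vector is feasible, because each $X$-job is placed no later than its number $\pi$ and each $Y$-job no earlier. Any other placement loses at least $\Lambda$ in the leading term, while the remaining terms total $M^{O(1)}$. So an optimal schedule is described by a sign vector.

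*Two light jobs.* Pairs within one chord contribute a constant. Chords $e,f$ at different corners contribute $p_ew_f$ if $e$ comes first, and $p_fw_e$ otherwise. If they do not cross, their spans are disjoint or nested, so their contribution depends on at most one sign.

Suppose that $l_e<l_f\le r_e<r_f$. Then $e$ comes first unless $\sigma_e=1$ and $\sigma_f=-1$. In that case either $f$ is at an earlier corner, or two closed chords share a corner. At a shared corner, at least one of the terms $p_ew_f$ and $p_fw_e$ must be paid. The feasible order $x_fy_fx_ey_e$ pays only $p_fw_e$, which is the smaller one. Thus the best contribution of a crossing pair is

$$p_ew_f-\tfrac14(1+\sigma_e)(1-\sigma_f)(p_ew_f-p_fw_e).$$

Altogether, the light pairs contribute a constant plus $\sum_e\lambda_e\sigma_e+F^2E(\sigma)/4$. The coefficients $\lambda_e$ are easily computed, satisfy $|\lambda_e|\le M^{O(1)}$, and depend on neither $\Lambda$ nor the $\eta_i$.

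*Removing the linear terms.* Select one private end of each chord, and set $\eta_i=0$ at all unselected indices. If $i$ is selected for $e$, then $\eta_i$ contributes $-p_e\eta_i(1\pm\sigma_e)/2$, with the sign depending on which end $i$ is. Choose the integer $\eta_i$ so that the total coefficient of $\sigma_e$ has absolute value at most $p_e$.

Since $\sum_ep_e=F^2/9$, there is a constant $C$, computable in polynomial time, such that

$$\Bigl|\mathrm{OPT}-C-\tfrac14F^2\min_\sigma E(\sigma)\Bigr|\le F^2/9 .$$

The energy is an integer, so $\theta'=C+F^2(\theta+\frac12)/4$ has the required property. ∎

## 4 Hardness on two-list orders

We reduce from the following problem.

PROBLEM: VECTOR PARTITION
INSTANCE: A $k\times d$ matrix $(\alpha_{jv})$ with entries in $\{0,\dots,A\}$, where $A\ge1$.
QUESTION: Is there $s\in\{-1,1\}^d$ with $\sum_v\alpha_{jv}s_v=0$ for every row $j$?

The essential point is that the numbers we produce are bounded by $(2^kdA)^{O(1)}$. Separating the rows by magnitude would give $(dA)^{\Theta(k)}$, which is too large for our purpose.

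### 4.1 A zigzag diagram

Index the rows by $1,\dots,k$ and the columns by $0,\dots,d-1$. Put

$$B=\max\{3^{3k},d,A,B_0\},\qquad K=B^{16},\qquad Z=B^{30},$$

where $B_0$ is a sufficiently large absolute constant. The constants hidden in the estimates below do not depend on $B_0$. Define

$$c_\ell=(3(-3)^\ell,\ \ell),\qquad g_\ell=(4(-3)^\ell,\ 1),$$

so that $c_\ell-c_{\ell-1}=g_\ell$. For $0\le v<d$ and $0\le a\le6$, let

$$\varphi(7v+a)=(7v+a)^2+2a(6-a).$$

The points of the diagram are

$$Q(\ell,i)=Z^2c_\ell+3Zi\,g_\ell-(0,\,6\varphi(i)),\qquad0\le\ell\le3k,\quad0\le i<7d.$$

The points with a given $\ell$ form *cluster $\ell$*. The abscissa of $Q(\ell,i)$ is $(-3)^\ell(3Z^2+12Zi)$. So the clusters alternate between the two sides of the vertical axis, and the distance from that axis increases with $(\ell,i)$ in lexicographic order.

Row $j$ is stored in the numbers

$$q_{3j-2,v}=q_{3j-1,v}=1+B^5\alpha_{jv},\qquad q_{3j,v}=1 .$$

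For $1\le\ell\le3k$, *layer $\ell$* has four chords for each column $v$:

| Chord | Ends | Multiplier |
|---|---|---|
| $e_{\ell v}$ | $Q(\ell-1,7v+2)$ and $Q(\ell,7v)$ | $K+q_{\ell v}$ |
| $e'_{\ell v}$ | $Q(\ell-1,7v+4)$ and $Q(\ell,7v+6)$ | $K$ |
| $f_{\ell v}$ | $Q(\ell-1,7v+1)$ and $Q(\ell-1,7v+3)$ | $B^{157}$ |
| $f'_{\ell v}$ | $Q(\ell-1,7v+3)$ and $Q(\ell-1,7v+5)$ | $B^{157}$ |

The chords $f_{\ell v}$ and $f'_{\ell v}$ are closed. The chords $e_{\ell v}$ and $e'_{\ell v}$ are right-open for even $\ell$ and left-open for odd $\ell$.

**Lemma 4.1** *This construction satisfies (D1)–(D3).*

*Proof.* Fix $\ell$, and change coordinates from $(t,h)$ to

$$\xi=\frac{t-3(-3)^\ell Z^2}{4(-3)^\ell},\qquad\zeta=h-\ell Z^2-\xi .$$

This affine map preserves the relation of lying below a line. It sends $Q(\ell+s,i)$ to the point with

$$\xi=\tfrac34\bigl((-3)^s-1\bigr)Z^2+3Zi(-3)^s,\qquad\zeta=sZ^2+3Zi-6\varphi(i)-\xi .$$

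In particular,

$$Q(\ell,i)\mapsto(3Zi,\,-6\varphi(i)),\qquad Q(\ell-1,i)\mapsto(-Z^2-Zi,\ 4Zi-6\varphi(i)).$$

Within a block $7v,\dots,7v+6$, the second differences of $\varphi$ equal $-2$. The corresponding points of any cluster therefore lie on the graph of a strictly convex function. This proves (D1) for closed chords and the slope condition in (D2). The rest of (D2), and (D3), can be read from the table.

It remains to check (D1) for an open chord with ends $Q(\ell-1,u)$ and $Q(\ell,o)$. In the new coordinates its slope is $-4u/Z+O(d^2/Z^2)$, and its window is $\xi\ge-Z^2-Zu$.

*Cluster $\ell$.* Since $\varphi(o)=o^2$, the height of $Q(\ell,i)$ above the line of the chord is

$$6(\varphi(o)-\varphi(i))+12u(i-o)+O(d^3/Z)=6\bigl[(o-u)^2-(i-u)^2-(\varphi(i)-i^2)\bigr]+O(d^3/Z).$$

Here $|o-u|=2$. If $i\ne o$ is congruent to 0 or 6 modulo 7, then $|i-u|\ge3$. For the other residues, $\varphi(i)-i^2\ge10$. In both cases the height is negative.

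*Cluster $\ell-1$.* The other points in the window have $i<u$. Their height above the line is $4Z(i-u)+O(d^2)$, which is negative.

*Other clusters $\ell+s$.* If $s$ is positive and odd, then $\xi\le-3Z^2$, so the cluster is outside the window. In the remaining cases, either $s\le-2$ or $s\ge2$ is even, and then $s-\frac34((-3)^s-1)\le-1$. Hence $\zeta\le-Z^2+O(B^2Z)$. Since $|\xi|=O(BZ^2)$, the ordinate of the line there has absolute value $O(B^2Z)$. So these points are also below the line. ∎

**Lemma 4.2** *An integer $\theta$ can be computed in polynomial time such that $\min_\sigma E(\sigma)\le\theta$ if and only if the VECTOR PARTITION instance has a solution.*

*Proof.* We first list the crossings. Those involving a closed chord are exactly the consecutive pairs in the sequences

$$e_{\ell v},\ f_{\ell v},\ f'_{\ell v},\ e'_{\ell v}.\tag{1}$$

Every open chord has one end on each side of the vertical axis. Two of them cross exactly when one reaches farther on the left and the other reaches farther on the right. This never happens within a layer, or between layers that differ by two or more. A chord of layer $\ell$ with end $Q(\ell,o)$ crosses a chord of layer $\ell+1$ with end $Q(\ell,u)$ exactly when $o>u$. Thus the crossings between open chords are as follows:

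- both $e_{\ell v}$ and $e'_{\ell v}$ cross both $e_{\ell+1,v'}$ and $e'_{\ell+1,v'}$ whenever $v'<v$;
- $e'_{\ell v}$ crosses both $e_{\ell+1,v}$ and $e'_{\ell+1,v}$.

There are $O(B^3)$ such crossings, and the product of the multipliers in each is $O(B^{32})$. An open chord $e$ of layer $\ell$ has $\Delta_e=\pm Z^2g_\ell+O(B^2Z)$. Since $|\det(g_\ell,g_{\ell+1})|=16\cdot3^\ell$, a crossing between layers $\ell$ and $\ell+1$ has absolute determinant

$$16\cdot3^\ell Z^4+O(B^3Z^3).\tag{2}$$

In particular, crossings between open chords contribute $O(B^{156})$ to the energy in absolute value.

The crossings in (1) attain their least total contribution, say $E_0$, exactly when the signs alternate along every sequence (1). Otherwise they contribute at least $E_0+2B^{157}$. So the signs alternate at every minimum of $E$, and we may write

$$s_{\ell v}=\sigma(e_{\ell v})=-\sigma(e'_{\ell v}).$$

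The signed multipliers of these two chords sum to $(K+q_{\ell v})s_{\ell v}-Ks_{\ell v}=q_{\ell v}s_{\ell v}$. The list of crossings and (2) now give

$$E(\sigma)=E_0+16Z^4\bigl(\Phi(s)+O(B^8)\bigr),$$

where

$$\Phi(s)=\sum_{\ell=1}^{3k-1}3^\ell\Bigl(\sum_{v'<v}q_{\ell v}\,q_{\ell+1,v'}\,s_{\ell v}s_{\ell+1,v'}-K\sum_vq_{\ell+1,v}\,s_{\ell v}s_{\ell+1,v}\Bigr).$$

We have $1\le q_{\ell v}\le2B^6$, so the terms without $K$ total $O(B^{15})$ in absolute value. Since $K=B^{16}$, every minimum of $\Phi$ has $s_{\ell v}=s_{\ell+1,v}$ throughout. Write $s_v$ for the common sign in column $v$.

For such signs the terms with $K$ are constant. The product $q_{\ell v}q_{\ell+1,v'}$ equals $B^{10}\alpha_{jv}\alpha_{jv'}+O(B^6)$ when $\ell=3j-2$, and it is $O(B^6)$ for all other $\ell$. Completing the squares gives

$$\Phi(s)=\Phi_0+\frac{B^{10}}2\sum_{j=1}^k3^{3j-2}\Bigl(\sum_v\alpha_{jv}s_v\Bigr)^2+O(B^9),$$

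where

$$\Phi_0=-K\sum_{\ell=1}^{3k-1}3^\ell\sum_vq_{\ell+1,v}-\frac{B^{10}}2\sum_{j=1}^k3^{3j-2}\sum_v\alpha_{jv}^2 .$$

If the instance has a solution, then $\min\Phi\le\Phi_0+O(B^9)$. Otherwise $\min\Phi\ge\Phi_0+\frac32B^{10}-O(B^9)$. The integer $\theta=E_0+16Z^4(\Phi_0+B^{10})$ separates the two cases. ∎

The diagram has $O(kd)$ points, and all its numbers are bounded by $B^{O(1)}$. Together with Lemma 3.1, this gives the reduction we need.

**Corollary 4.1** *VECTOR PARTITION reduces in polynomial time to $1|prec|\sum w_jC_j$ on two-list orders, with $O(kd)$ jobs and $U\le(2^kdA)^{O(1)}$.*

### 4.2 The lower bounds

We use two known results. Under ETH, 3SAT with $m$ variables and clauses in total cannot be solved in time $2^{o(m)}$ [11]. Also, CLIQUE is W[1]-complete when parameterized by the clique size [7].

**Theorem 4.1** *The following statements hold for $1|prec|\sum w_jC_j$ on two-list orders, and hence on co-chordal orders and on convex bipartite orders.*

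1. *The problem is NP-hard.*
2. *Unless FPT = W[1], it has no pseudopolynomial algorithm and no FPTAS.*
3. *Under ETH, it has no exact algorithm with running time $U^{o(\log U)}$, and no approximation scheme with running time $2^{o(\log^2(1/\varepsilon))}\langle N\rangle^{O(1)}$.*

*Proof.* Every schedule has integer cost at most $U^2$. So a $(1+\varepsilon)$-approximation is exact when $\varepsilon<U^{-2}$.

Consider a system $\sum_v\alpha_{jv}z_v=\beta_j$ in 0/1 variables with nonnegative integer coefficients. Substituting $s_v=2z_v-1$ gives $\sum_v\alpha_{jv}s_v=\beta'_j$, where $\beta'_j=2\beta_j-\sum_v\alpha_{jv}$. Add two signs $s',s''$ and the equation $s'+s''=0$, and replace equation $j$ by

$$\sum_v\alpha_{jv}s_v+\max(-\beta'_j,0)\,s'+\max(\beta'_j,0)\,s''=0 .$$

Negating all signs preserves solutions, so we may assume $s'=1$. The result is therefore an equivalent instance of VECTOR PARTITION.

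*Parts 1 and 3.* Take a 3SAT formula with $m$ variables and clauses in total. Introduce a 0/1 variable for each literal, and require complementary literals to sum to 1. For each clause, require its literals and two new 0/1 variables to sum to 3. This gives $m$ equations in at most $2m$ variables, and both sides of every equation lie between 0 and 5.

Divide the equations into at most $\lceil\sqrt m\rceil$ groups of at most $\lceil\sqrt m\rceil$ each. Combine each group into one equation by using its members as digits in base 6. No carries occur, so the new system is equivalent. We obtain a VECTOR PARTITION instance with $k=O(\sqrt m)$, $d=O(m)$ and $A=2^{O(\sqrt m)}$.

Corollary 4.1 produces, in polynomial time, a scheduling instance with $U\le2^{c\sqrt m}$ for an absolute constant $c$. This proves part 1. Taking $\varepsilon=2^{-\lceil3c\sqrt m\rceil}$, either algorithm in part 3 would decide the formula in time $2^{o(m)}$. This proves part 3.

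*Part 2.* Suppose we seek a clique of size $r$ in a graph with vertices $1,\dots,m$. Use a 0/1 variable $z_{a,u}$ for each $a\le r$ and each vertex $u$. Use a 0/1 variable $z_{ab,uv}$ for each $a<b\le r$ and each ordered pair $(u,v)$ of adjacent vertices. Impose the equations

$$\sum_uz_{a,u}=1,\qquad\sum_{(u,v)}z_{ab,uv}=1,$$

$$\sum_uu\,z_{a,u}+\sum_{(u,v)}(m-u)z_{ab,uv}=m,\qquad\sum_vv\,z_{b,v}+\sum_{(u,v)}(m-v)z_{ab,uv}=m .$$

They select a vertex for each $a$ and an edge for each pair $a<b$, and they force that edge to join the two selected vertices. There are $O(r^2)$ equations, with coefficients at most $m$. Corollary 4.1 gives an instance with $U\le2^{O(r^2)}m^{O(1)}$. A pseudopolynomial algorithm or an FPTAS would then decide CLIQUE in time $2^{O(r^2)}m^{O(1)}$, which implies FPT = W[1]. ∎

Combining this with Theorem 2.2 answers the question raised in the Introduction.

**Corollary 4.2** *Assume ETH. Among approximation schemes for $1|prec|\sum w_jC_j$ on co-chordal orders with running time $f(\varepsilon)\langle N\rangle^{O(1)}$, the bound $f(\varepsilon)=(1/\varepsilon)^{O(\log(1/\varepsilon))}$ is attainable and the bound $f(\varepsilon)=(1/\varepsilon)^{o(\log(1/\varepsilon))}$ is not.*
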